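# Functional Central Limit Theorems for Empirical Bayes Inference and Bayesian Sensitivity Analysis from Any Harris Ergodic Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a Bayesian model has a family of priors $\{\nu_h,\ h\in\mathcal H\}$, and that one Markov chain is used to estimate the marginal likelihood and a posterior expectation for all $h$ at once. Doss and Park (2018) proved a functional central limit theorem for the importance sampling estimates. They assumed geometric ergodicity, moments of order $2+\epsilon$, and a square-integrable bound on gradients in $h$. We add to their estimates a safeguard which, in their setting, is idle with probability tending to one. The safeguard can be tuned to give a functional central limit theorem for every Harris ergodic chain, provided that the original estimates are $n^{1/2}$-consistent at each fixed $h$ and the limiting Gaussian process is tight. No mixing rate, reversibility, second moment, envelope or derivative is needed. For Hölder continuous surfaces on a compact subset of $\mathbb R^k$, regular grids suffice whenever the limiting covariance satisfies Fernique's integral condition, and no estimator can do with a weaker modulus. We obtain globally valid confidence bands, and apply the results to shrinkage priors for which the original estimates are not even uniformly consistent.

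## 1. Introduction

We consider the estimation of a family of integrals $B(h)=\int f_h\,dP$, $h\in\mathcal H$, from one run $\theta_1,\ldots,\theta_n$ of a Markov chain with invariant distribution $P$. Suppose that for each separate $h$ the average $B_n(h)=n^{-1}\sum_{i=1}^n f_h(\theta_i)$ obeys a central limit theorem (CLT). The limits then fit together into a Gaussian process on $\mathcal H$. We would like an estimate of the function $B$ whose rescaled error converges to this process in the supremum norm. For that to be possible, the Gaussian process must be tight in this norm. We ask whether anything more is required.

The question comes from Bayesian computation. Let $\{\nu_h\}$ be a family of prior densities, let $m_y(h)$ be the marginal likelihood of the data $y$, and let $I_g(h)$ be the posterior expectation of $g(\theta)$ under $\nu_h$. Let $P$ be the posterior under a fixed prior $\nu_{h_1}$ that dominates the others, and put $f_h=\nu_h/\nu_{h_1}$. Then
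$$
B(h)=\frac{m_y(h)}{m_y(h_1)},\qquad I_g(h)=\frac{\int gf_h\,dP}{\int f_h\,dP},
$$
and the usual estimate of $I_g(h)$ is $\hat I_g(h)=\sum_i g(\theta_i)f_h(\theta_i)/\sum_i f_h(\theta_i)$. Empirical Bayes inference maximizes the first surface, and sensitivity analysis examines the second. Both call for error statements that hold for all $h$ simultaneously.

The main result of Doss and Park (2018), Part 4 of their Theorem 6, is that $n^{1/2}(\hat I_g-I_g)$ converges weakly to a Gaussian process when $\mathcal H\subset\mathbb R^k$ is compact and convex. Apart from measurability conditions, they assume the following.

- The chain is regenerative and geometrically ergodic.
- The functions $f_h$ and $gf_h$ have moments of order $2+\epsilon$.
- These functions are continuously differentiable in $h$, and the gradients of their sums over a regeneration tour have a square-integrable supremum.

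Other sufficient conditions can be taken from Levental (1988), Arcones and Yu (1994), Doukhan, Massart and Rio (1995), and Bertail and Portier (2019). Each of these combines a mixing rate, or a moment of the tour length, with an envelope and an entropy condition. Doss and Linero (2024) and Papaspiliopoulos, Stumpf-Fétizon and Weare (2026) study other ways of estimating the surfaces. Every theorem about $B_n$ itself faces the same barrier: even for iid draws, the class $\{f_h\}$ must be Donsker, which is more than tightness of the limit.

We show that a modification of the estimate removes this barrier, along with the rate and moment assumptions. We write $B_n(h)$ as a telescoping sum over finer and finer grids, and prevent each term from straying too far from a trimmed mean of its batch means. With suitable grids, the result satisfies a functional CLT for any Harris ergodic chain, as soon as the pointwise CLT holds and the limit is tight. In the setting of Doss and Park, the probability that any term is altered tends to zero, so their limit theorem is recovered. Some modification is unavoidable, since under our hypotheses $\sup_h B_n(h)$ can be infinite.

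The idea of adding up robust one-dimensional estimates along a chaining sequence is due to Bartl and Mendelson (2025). For iid data they obtain a finite-sample error bound of the order of the expected Gaussian supremum. What is new here is the limit law, and its validity for Markov chains with no quantitative assumption. The difficulty is that our hypotheses describe only the limit. A batch sum may have infinite variance, and the pointwise CLT may set in arbitrarily slowly and not uniformly in $h$.

Section 2 contains the results. Theorem 1 recalls a recent characterization of the pointwise CLT. Theorem 2 is the general functional CLT. Theorem 3 applies it to posterior expectations with a Euclidean hyperparameter and relates it to the theorem of Doss and Park. Theorem 4 gives confidence bands, and Theorem 5 shows that the continuity condition in Theorem 3 is the best possible. Section 3 has two illustrations, and the proofs are in the Appendix.

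## 2. Convergence of the Safeguarded Estimates as Processes

Section 2.1 defines the estimate and treats an arbitrary index set and arbitrary real functions $f_h$. Section 2.2 returns to the Bayesian problem, and Section 2.3 gives the lower bound.

### 2.1. The Safeguarded Estimate and Its Weak Convergence

Let $\Theta$ be a Borel subset of a Polish space. Throughout, $\theta_1,\theta_2,\ldots$ is a Harris ergodic chain on $\Theta$ with transition function $K$, invariant distribution $P$, and arbitrary initial distribution. We write $Pf=\int f\,dP$ and $P_nf=n^{-1}\sum_{i\le n}f(\theta_i)$, and define
$$
\beta_l(x)=\sup_A|K^l(x,A)-P(A)|,\qquad \beta(l)=P\beta_l,\qquad \eta(l)=\beta(l)+1/l .
$$
Harris ergodicity implies that all three decrease to $0$ as $l\to\infty$.

Let $\mathcal C$ be the linear space of $P$-integrable functions $f$ for which $n^{1/2}(P_nf-Pf)$ is bounded in probability. This space does not depend on the initial distribution. We use the following result, which extends work of Chen (1999) on square-integrable $f$.

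**Theorem 1** (Theorem 2.1 in Brown, Rosenthal and Zhou (2026)). *For every $f\in\mathcal C$ there is a finite measurable function $u$ such that, for the stationary chain, the variables*
$$
D_i=f(\theta_i)-Pf+u(\theta_{i+1})-u(\theta_i)
$$
*are square integrable and satisfy $E(D_i\mid\theta_1,\ldots,\theta_i)=0$. Moreover, $n^{1/2}(P_nf-Pf)\xrightarrow{d}\mathcal N(0,\sigma^2(f))$, where $\sigma^2(f)=ED_1^2$.*

These decompositions can be combined linearly. Hence the CLT holds jointly for finitely many members of $\mathcal C$, with a covariance that we denote by $\sigma(f,f')$, and $\sigma(\cdot)$ is a seminorm. When all $f_h$ are in $\mathcal C$, we let $\mathbb G$ be the mean $0$ Gaussian process on $\mathcal H$ with covariance $\sigma(f_h,f_{h'})$.

#### The Construction

A *design* consists of three nonrandom ingredients:

1. maps $\pi_j\colon\mathcal H\to\mathcal H$, $j\ge0$, where $\pi_j$ takes at most $2^{2^j}$ values;
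2. integers $J=J_n\to\infty$ with $2^J=o(n)$;
3. integers $b=b(n)\to\infty$ with
$$
b\,\eta(l_n)\to0,\qquad\text{where } l_n=\lceil n^{1/8}\rceil. \tag{2.1}
$$

Condition (2.1) does not restrict the chain, since $b=\lceil\eta(l_n)^{-1/2}\rceil$ always satisfies it. The single choice $b=\lceil\log n\rceil$ works for all chains with $\beta(l)=o(1/\log l)$.

For $j\ge1$ put
$$
t_j=2^{j+5},\qquad b_j=\max(b,4t_j),\qquad m_j=\lfloor n/b_j\rfloor .
$$
Cut the first $b_jm_j$ draws into $b_j$ consecutive batches of length $m_j$. Given a function $f$, compute its $b_j$ batch means, discard the $t_j$ largest and the $t_j$ smallest, and let $T_j(f)$ be the average of the rest. Let $\tilde P_j(f)$ be the point nearest to $P_nf$ in the interval
$$
\bigl[T_j(f)-2^{-j}n^{-1/2},\ T_j(f)+2^{-j}n^{-1/2}\bigr].
$$
With $\Delta_{j,h}=f_{\pi_jh}-f_{\pi_{j-1}h}$, the *safeguarded estimate* is
$$
\tilde B_n(h)=B_n(\pi_0h)+\sum_{j=1}^J\tilde P_j(\Delta_{j,h}). \tag{2.2}
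$$
If every average $P_n\Delta_{j,h}$ lies in its interval, the sum telescopes and $\tilde B_n(h)=B_n(\pi_Jh)$. No regeneration times are used. Also, $\tilde B_n$ is constant on the cells of a finite nonrandom partition of $\mathcal H$. It is therefore a measurable element of $l^\infty(\mathcal H)$, the space of bounded functions with the supremum norm.

#### The Limit Theorem

The theorem involves three conditions.

**C1** $\ \sup_hP|f_h|<\infty$, and $f_h\in\mathcal C$ for every $h$.

**C2** $\ \Gamma(j_0):=\sup_h\sum_{j\ge j_0}2^{j/2}\sigma(f_h-f_{\pi_jh})\to0$ as $j_0\to\infty$.

**C3** $\ n^{1/2}\sup_h|B(h)-B(\pi_Jh)|\to0$ and $n^{-1/2}\sum_{j=1}^J2^j\sup_hP|\Delta_{j,h}|\to0$.

Condition C2 involves only the law of $\mathbb G$. The first half of C3 says that the finest grid resolves $B$. The second half follows from C1 whenever $2^J=o(n^{1/2})$.

**Theorem 2.** *Let $\theta_1,\theta_2,\ldots$ be any Harris ergodic chain, let $\mathcal H$ be any set, and assume* C1.

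1. *If the design satisfies* C2 *and* C3*, then $\mathbb G$ has a tight version in $l^\infty(\mathcal H)$, and*
$$
n^{1/2}(\tilde B_n-B)\xrightarrow{d}\mathbb G\qquad\text{in } l^\infty(\mathcal H).
$$
*Moreover, $\tilde B_n(h)-B_n(h)=o_p(n^{-1/2})$ for each $h$.*

2. *A design satisfying* C2 *and* C3 *exists if and only if $\mathbb G$ has a tight version in $l^\infty(\mathcal H)$.*

**Remark 1.** Suppose that $\sup_hP|f_h|<\infty$ and that $n^{1/2}(B_n-B)$ converges weakly to a tight limit, for whatever reason. Then C1 holds and $\mathbb G$ is tight, so Theorem 2 applies. Furthermore, $n^{1/2}(\tilde B_n-B_n)$ is asymptotically tight and tends to $0$ pointwise, hence uniformly. Thus the theorem covers every such situation in which $B_n$ obeys a functional CLT, and there the safeguard has no first-order effect.

**Remark 2.** The design in Part 2 depends on the problem, and the role of that part is to show that the hypotheses cannot be weakened. In applications one needs only upper bounds on the increments in C2 and C3. One set of grids therefore serves a large class of problems, as we show next.

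**Remark 3.** Telescoping over grids in a parameter goes back to multilevel Monte Carlo (Heinrich, 2001). We analyze trimmed means by comparing them with clipped sums, as do Lugosi and Mendelson (2021) and Oliveira and Resende (2023). Robust uniform estimates without chaining are studied by Minsker (2018) for iid data and by Lovas and Tukora (2026) for mixing data. For iid data, Giné and Nickl (2008) and Radulović and Wegkamp (2009) showed that smoothed empirical measures can obey a functional CLT on certain classes that are not Donsker.

### 2.2. Posterior Expectations and Confidence Bands

Now let $\mathcal H\subset\mathbb R^k$ be compact, and let $f_h=\nu_h/\nu_{h_1}$, with $0<B(h)<\infty$. Cut a cube containing $\mathcal H$ into $\lfloor2^{2^j/k}\rfloor^k$ congruent subcubes. Choose a point of $\mathcal H$ in each subcube that meets $\mathcal H$, and let $\pi_jh$ be the point chosen in the subcube of $h$. Then
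$$
\delta_j:=\sup_h\|h-\pi_jh\|=O\bigl(2^{-2^j/k}\bigr).
$$
Take $J=\lceil2\log_2\log n\rceil$, so that $2^J$ is of order $\log^2n$, and take any $b$ as in (2.1). We call this the *standard design*. Evaluating (2.2) at one $h$ then takes $O(\log\log n)$ passes through the sample.

Let $A(h)=P(gf_h)$, and let $\tilde A_n$ be the estimate (2.2) for the family $\{gf_h\}$. Define $\tilde I_g=\tilde A_n/\tilde B_n$, with the value $0$ where the denominator vanishes. We use the following conditions.

**D1** The families $\{f_h\}$ and $\{gf_h\}$ satisfy C1.

**D2** The functions $A$ and $B$ are Hölder continuous with some positive exponent.

**D3** We have $\sigma(f_h-f_{h'})+\sigma(gf_h-gf_{h'})\le\omega(\|h-h'\|)$ for a nondecreasing function $\omega$ with
$$
\int_1^\infty\omega(e^{-x^2})\,dx<\infty. \tag{2.3}
$$

Condition (2.3) is Fernique's (1964) criterion for sample continuity of a Gaussian process. It permits $\omega(\delta)=(\log(1/\delta))^{-1/2-\epsilon}$ near $0$. The standard design depends neither on $\omega$ nor on the Hölder exponent.

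**Theorem 3.** *Let $\theta_1,\theta_2,\ldots$ be any Harris ergodic chain, and use the standard design.*

1. *Under* D1–D3,
$$
n^{1/2}\bigl(\tilde B_n-B,\ \tilde I_g-I_g\bigr)\xrightarrow{d}(\mathbb G,\mathbb I_g)\qquad\text{in } l^\infty(\mathcal H)^2 .
$$
*The limit is a mean $0$ Gaussian process with continuous paths, and*
$$
\operatorname{Cov}\bigl(\mathbb I_g(h),\mathbb I_g(h')\bigr)=\frac{\sigma\bigl((g-I_g(h))f_h,\ (g-I_g(h'))f_{h'}\bigr)}{B(h)B(h')} .
$$

2. *Assume the hypotheses of Part 4 of Theorem 6 of Doss and Park (2018), and that $\sup_hP|gf_h|<\infty$. Then* D1–D3 *hold with a linear $\omega$. With probability tending to one, $\tilde I_g(h)=\hat I_g(\pi_Jh)$ for all $h$. Moreover,*
$$
\sup_h|\tilde I_g(h)-\hat I_g(h)|=o_p(n^{-1/2}).
$$

The two parts together give back the limit theorem of Doss and Park for $\hat I_g$, now for nonrandom run lengths. The bound on $P|gf_h|$ says that the posterior expectation of $|g|$ is bounded over $\mathcal H$. It follows from their hypotheses whenever $g$ is bounded above or below.

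We turn to confidence bands. Let $Q\to\infty$ with $L=\lfloor n/Q\rfloor\to\infty$, and cut the run into $Q$ consecutive segments of length $L$. Let $\tilde I_g^{(s)}$ be the estimate computed from segment $s$, regarded as a run of length $L$. Let $\hat c$ be the empirical $(1-\alpha)$-quantile of
$$
\mathcal I_s=L^{1/2}\sup_h|\tilde I_g^{(s)}(h)-\tilde I_g(h)|,\qquad s=1,\ldots,Q .
$$

**Theorem 4.** *Assume* D1–D3*, and that $\mathbb I_g$ is not identically $0$. Then, for $0<\alpha<1$,*
$$
\Pr\bigl(|\tilde I_g(h)-I_g(h)|\le n^{-1/2}\hat c\ \text{ for all }h\bigr)\to1-\alpha .
$$
*The corresponding statement holds for $B$ if $\mathbb G$ is not identically $0$.*

**Remark 4.** This is the batching scheme outlined in Remark 8 of Doss and Park (2018), and its justification is the subsampling argument of Politis and Romano (1994). With $\hat c$ computed for $B$, the set $\{h:\tilde B_n(h)\ge\max\tilde B_n-2n^{-1/2}\hat c\}$ contains all maximizers of the marginal likelihood with asymptotic probability at least $1-\alpha$. If the maximizer is unique, uniform convergence implies that any maximizer of $\tilde B_n$ is consistent for it. We do not claim asymptotic normality of this maximizer.

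### 2.3. Sharpness of the Integral Condition

For continuity of Gaussian processes, the sharpness of (2.3) is classical (Marcus and Shepp, 1970). The next theorem shows that it is also sharp for the estimation problem, even if one asks only for the rate $n^{1/2}$ and the draws are iid. An *estimator* here is any collection of measurable functions $\check B_n(h)$ of the draws. Like $B_n$ and $\tilde B_n$, it may use the priors but not the likelihood.

**Theorem 5.** *Let $\omega$ be continuous, concave and nondecreasing, with $\omega(0)=0$, and suppose that (2.3) fails. Then there exist a family of priors indexed by $[0,1]$ and a set of likelihood functions with the following properties.*

1. *We have $1/2\le f_h\le3/2$ and $|f_h-f_{h'}|\le\omega(|h-h'|)$, and $B$ is Lipschitz for every likelihood in the set.*
2. *For every sequence of estimators $\check B_n$ based on iid draws from $P$, there is a likelihood in the set for which $n^{1/2}\sup_h|\check B_n(h)-B(h)|$ is not bounded in probability.*

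## 3. Illustrations

The first illustration gives conditions for D1–D3 that involve no derivatives and no supremum inside an integral. The second uses them in a model where the original estimates break down. Both are theoretical: the constants in the design were chosen to make the proofs short, and we have not tuned them for practical use.

### 3.1. Priors That Are Hölder Continuous in Total Variation

Suppose that $g$ and the likelihood are bounded. Suppose also that, for some $a>0$ and $q>p>2$,
$$
\int|\nu_h-\nu_{h'}|\le c\|h-h'\|^a,\qquad \sup_hPf_h^q<\infty,\qquad \sum_l\beta(l)^{1-2/p}<\infty. \tag{3.1}
$$
The last condition holds for every geometrically ergodic chain.

Since the likelihood is bounded, $P|f_h-f_{h'}|\le c'\|h-h'\|^a$, which gives D2. Davydov's (1968) covariance inequality gives $n\operatorname{Var}(P_nf)\le c''\|f\|_{L^p(P)}^2$ for the stationary chain. Hence D1 holds, and $\sigma^2(f)\le c''\|f\|^2_{L^p(P)}$. Interpolation between $L^1(P)$ and $L^q(P)$ now gives D3, with $\omega(\delta)$ a multiple of a positive power of $\delta$. So (3.1) is enough for the functional CLT and the confidence bands.

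### 3.2. Shrinkage Priors with an Unknown Center

Let $Y\mid\theta\sim\mathcal N(\theta,1)$ and $\nu_h(\theta)=\varphi(\theta-h)$ for $h\in[-1,1]$, with $h_1=0$. Assume that the density $\varphi$ is symmetric, decreasing in $|x|$, and unbounded near $0$. Assume also that $\int\varphi^q<\infty$ for some $q>2$, and that the tails of $\varphi$ are no lighter than exponential. The horseshoe prior is an example for every $q$, since its density lies between two positive multiples of $\log(1+x^{-2})$ (Carvalho, Polson and Scott, 2010). Let $g$ be the indicator of $\{\theta>0\}$.

The function $B_n$ has a pole at every nonzero draw in $(-1,1)$. Thus, almost surely, $\sup_hB_n(h)=\infty$ for all large $n$. Also, $\hat I_g(h)\to g(\theta_i)\in\{0,1\}$ as $h$ approaches such a draw $\theta_i$, whereas $I_g$ is bounded away from $0$ and $1$. Neither estimate is uniformly consistent, even under iid sampling.

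On the other hand,
$$
\int|\varphi(x-\delta)-\varphi(x)|\,dx=2\int_{-\delta/2}^{\delta/2}\varphi\le2\|\varphi\|_q\,\delta^{1-1/q}.
$$
Moreover, $\sup_hPf_h^q<\infty$, because $e^{-(y-\theta)^2/2}\varphi(\theta)^{1-q}$ is bounded. Thus (3.1) holds for every geometrically ergodic chain, and Theorems 3 and 4 apply. For the horseshoe it is enough that $\beta(l)=O(l^{-1-\epsilon})$ for some $\epsilon>0$.

## APPENDIX

Below, $c$ denotes constants that do not depend on $n$, $j$ or $h$. The law of $\theta_i$ converges to $P$ in total variation, so the chain admits an exact coupling (Thorisson, 2000, Chapter 6). That is, on a suitable probability space there is a stationary copy of the chain that agrees with it from some almost surely finite time on.

### Proof of Theorem 2

We need three lemmas. The first shows that a batch sum differs from a martingale with the limiting variance by an amount that is controlled by $P|f|$ alone.

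**Lemma 1.** *Let the chain be stationary, let $f\in\mathcal C$, and put $z=\sum_{i=1}^m(f(\theta_i)-Pf)$ and $M=\sum_{i=1}^mD_i$. For all $m,l\ge1$,*
$$
\Pr\bigl(|z-M|>2l^2P|f|\bigr)\le8\eta(l).
$$

*Proof.* If $P|f|=0$, then $z=M=0$ almost surely, so assume $P|f|>0$. Subtracting a constant, we may suppose that $0$ is a median of $u$ under $P$. Let $U=u(\theta_1)$ and $U'=u(\theta_{l+1})$. These need not be integrable, but
$$
U'-U=\sum_{i=1}^l\bigl(D_i-f(\theta_i)+Pf\bigr)
$$
is. For each $x>0$, the variable $\min(U'^+,x)-\min(U^+,x)$ has mean $0$ and is bounded in absolute value by $|U'-U|$. Dominated convergence gives $E(U'^+-U^+)=0$. We also have
$$
U'^+-U^+\ge1\{U>0\}(U'-U)+1\{U\le0\}U'^+ .
$$
Since $E(D_i\mid\theta_1)=0$, taking expectations yields
$$
E\bigl[1\{U\le0\}U'^+\bigr]\le E\Bigl[1\{U>0\}\sum_{i=1}^l(f(\theta_i)-Pf)\Bigr]\le l\,P(f-Pf)^+\le l\,P|f| .
$$
For $x=l^2P|f|$ we conclude that
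$$
\tfrac12P(u>x)\le\Pr(U\le0)\,P(u>x)\le\Pr(U\le0,\ U'>x)+\beta(l)\le\eta(l).
$$
The same argument applies to $-u$, so $P(|u|>x)\le4\eta(l)$. The lemma follows because $z-M=u(\theta_1)-u(\theta_{m+1})$. ∎

**Lemma 2.** *For fixed $j$ and fixed $f\in\mathcal C$, we have $T_j(f)-P_nf=o_p(n^{-1/2})$. Consequently, $\Pr(\tilde P_j(f)=P_nf)\to1$.*

*Proof.* For large $n$ we have $b_j=b$. Write $m=m_j$, and let $z_1,\ldots,z_b$ be the batch sums of $f-Pf$.

Consider first the stationary copy, and let $M_r$ be the sum of the $D_i$ over batch $r$. By Lemma 1 and (2.1), $\max_r|z_r-M_r|\le2l_n^2P|f|=o(n^{1/2})$ with probability tending to one. The variables $M_1^2/m$ are uniformly integrable over $m$, because $m^{-1/2}M_1\xrightarrow{d}\mathcal N(0,\sigma^2(f))$ and $EM_1^2/m=\sigma^2(f)$. So for every $\epsilon>0$,
$$
\Pr\Bigl(\max_r|M_r|>\epsilon n^{1/2}\Bigr)\le\epsilon^{-2}E\bigl[(M_1^2/m)\,1\{M_1^2/m>\epsilon^2b\}\bigr]\to0 .
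$$
Thus $\max_r|z_r|=o_p(n^{1/2})$. Fewer than $b$ draws lie outside the batches, and the sum of $f-Pf$ over them is $O_p(b)=o_p(n^{1/2})$.

Both conclusions carry over to the given chain. Indeed, its sums differ from those of the stationary copy by at most a single finite random variable. Therefore
$$
(b-2t_j)m\,\bigl(T_j(f)-Pf\bigr)=n(P_nf-Pf)+o_p(n^{1/2}).
$$
The right side is $O_p(n^{1/2})$, and $(b-2t_j)m/n\to1$. This proves the lemma. ∎

**Lemma 3.** *For $j\ge1$, let $\mathcal L_j\subset\mathcal C$ have at most $2^{2^{j+1}}$ elements. There is a constant $c$, depending only on $K$, with the following property. If $E(j_0,n)$ is the event that*
$$
n^{1/2}|T_j(f)-Pf|\le c\bigl\{2^{j/2}\sigma(f)+(2^jn^{-1/2}+n^{-1/8})P|f|\bigr\} \tag{A.1}
$$
*for all $j_0<j\le J$ and all $f\in\mathcal L_j$, then $\lim_{j_0\to\infty}\liminf_{n\to\infty}\Pr(E(j_0,n))=1$.*

*Proof.* Since $b=o(n)$ and $2^J=o(n)$, we have $\min_{j\le J}m_j\to\infty$. So, with probability tending to one, the chain and its stationary copy differ only within the first batch, at every level $j\le J$. On this event, (A.1) holds almost surely for any $f$ with $P|f|=0$. We therefore consider only functions with $P|f|>0$.

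*Step 1: One batch.* Fix $j\le J$ and $f\in\mathcal L_j$, and write $t=t_j$ and $m=m_j$. Let $z_1,\ldots,z_{b_j}$ be the batch sums of $f-Pf$ for the stationary copy. Call the level *low* if $b>4t$, and *high* otherwise. At a low level $b_j=b$, and at a high level $b_j=4t$.

Fix $l_*$ with $8\eta(l_*)\le2^{-10}$. Put $l=l_n$ at low levels and $l=l_*$ at high levels. For large $n$ we then have $8b_j\eta(l)\le t/256$ at all levels, by (2.1) and $t\ge64$. With $z$ and $M$ as in Lemma 1, define
$$
\tau=16(n/t)^{1/2}\sigma(f)+512(b_j/t)\,l^2P|f|,\qquad
\rho=\frac{m\sigma^2(f)}{\tau^2}+E\min\Bigl(1,\frac{|z-M|}{\tau}\Bigr).
$$
By Lemma 1,
$$
b_j\rho\le\frac{n\sigma^2(f)}{\tau^2}+8b_j\eta(l)+\frac{2b_jl^2P|f|}{\tau}\le\frac{3t}{256}\le\frac t{64}. \tag{A.2}
$$
Let $\psi(x)=\max(-1,\min(x,1))$. For all real $x$ and $y$ we have $e^{\psi(x)}\le1+x+x^2$ and $|e^{\psi(x+y)}-e^{\psi(x)}|\le3\min(1,|y|)$. Since $EM=0$ and $EM^2=m\sigma^2(f)$, these inequalities and Markov's inequality give
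$$
\Pr(|z|>2\tau)\le\rho,\qquad E\exp\{\pm\psi(z/2\tau)\}\le1+3\rho. \tag{A.3}
$$

*Step 2: Reduction to two events.* Call the pair $(j,f)$ *good* if

(i) at most $t/2$ of the $|z_r|$ exceed $2\tau$, and

(ii) $\bigl|\sum_r\psi(z_r/2\tau)\bigr|\le4t$.

Suppose that the pair is good, and alter $z_1$ arbitrarily. At most $t$ batch sums then lie outside $[-2\tau,2\tau]$, so all those retained after trimming lie inside. Their total is $2\tau$ times the sum of their values of $\psi(\cdot/2\tau)$. In absolute value it is therefore at most $2\tau(4t+2+2t)\le14t\tau$.

The retained batches contain $(b_j-2t)m\ge n/4$ draws, so
$$
|T_j(f)-Pf|\le56\,t\tau/n .
$$
This implies (A.1). Indeed, $b_jl^2=2^{j+7}l_*^2$ at high levels, while $b_jl^2\le n^{3/8}$ at low levels for large $n$, since $b=o(l_n)$. It remains to bound the probability that some pair is not good.

*Step 3: Low levels.* All low levels use the same $b$ batches. The joint law of the odd-numbered batches is within $b\beta(m)$, in total variation, of the product of its marginals. The same holds for the even-numbered batches. Since $m\ge l_n$ for large $n$, we have $b\beta(m)\to0$.

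Under the product law, for either parity, (A.2) and (A.3) give
$$
\Pr\Bigl(\sum_r1\{|z_r|>2\tau\}>t/4\Bigr)\le e^{-t/4+2b\rho}\le e^{-t/16},
$$
$$
\Pr\Bigl(\Bigl|\sum_r\psi(z_r/2\tau)\Bigr|>2t\Bigr)\le2e^{-2t+3b\rho}\le2e^{-t/16},
$$
where $r$ runs over the indices of that parity. We take the union over all low levels $j>j_0$ and all $f\in\mathcal L_j$ before returning to the true law. The total variation error is then incurred only once for each parity.

*Step 4: High levels.* Here there are $4t$ batches, so (ii) is automatic. Put $\epsilon=2^{-8}$, and choose $m_0$ so that the set $\Theta_0=\{x:\beta_{m_0}(x)\le\epsilon\}$ has $P(\Theta_0)\ge1-\epsilon$. Take $n$ so large that $m\ge2m_0$ at all levels. For $2\le r\le4t$, let $V_r$ be the event that one of the first $\lfloor m/2\rfloor$ draws of batch $r-1$ lies in $\Theta_0$.

By the ergodic theorem, with probability tending to one at most $2\epsilon n$ of the first $n$ draws lie outside $\Theta_0$. This event does not depend on $j$ or $f$. Since $n<4t(m+1)\le16t\lfloor m/2\rfloor$, on this event at most $32\epsilon t=t/8$ of the $V_r$ fail.

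Let $\xi_r$ be the indicator of $V_r\cap\{|z_r|>2\tau\}$. Apply the strong Markov property at the first visit to $\Theta_0$ in batch $r-1$. On $V_r$, batch $r$ begins at least $m_0$ steps later, so its conditional law is within $\epsilon$ of its stationary law. Hence the conditional expectation of $\xi_r$, given the first $r-2$ batches, is at most $\rho+\epsilon$. Conditioning successively along the indices of one parity, we obtain
$$
\Pr\Bigl(\sum_r\xi_r>t/8\Bigr)\le\exp\{-t/8+8t(\rho+\epsilon)\}\le e^{-t/16}.
$$
Outside the exceptional events, the number of $r$ with $|z_r|>2\tau$ is at most $1+t/8+t/4\le t/2$. This is (i).

Combining Steps 2–4 and using $t_j/16=2^{j+1}$, we get
$$
\limsup_{n\to\infty}\Pr\bigl(E(j_0,n)^c\bigr)\le6\sum_{j>j_0}(2/e)^{2^{j+1}},
$$
which tends to $0$ as $j_0\to\infty$. ∎

*Proof of Part 1.* Let $\mathcal L_j=\{\Delta_{j,h}:h\in\mathcal H\}$, which has at most $2^{2^j}2^{2^{j-1}}$ elements. Put $X_n=n^{1/2}(\tilde B_n-B)$ and $G_n=n^{1/2}(B_n-B)$.

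Fix $j_0$. By Lemma 2, with probability tending to one we have $\tilde P_j(f)=P_nf$ for all $j\le j_0$ and $f\in\mathcal L_j$. In that case
$$
X_n(h)-G_n(\pi_{j_0}h)=n^{1/2}\sum_{j=j_0+1}^J\bigl(\tilde P_j(\Delta_{j,h})-P\Delta_{j,h}\bigr)+n^{1/2}\bigl(B(\pi_Jh)-B(h)\bigr).
$$
By construction, $n^{1/2}|\tilde P_j(f)-T_j(f)|\le2^{-j}$. The triangle inequality gives $\sum_{j>j_0}2^{j/2}\sigma(\Delta_{j,h})\le3\Gamma(j_0)$. The terms of (A.1) that involve $P|f|$ sum to $o(1)$ uniformly in $h$, by C1, C3 and $Jn^{-1/8}\to0$. So on $E(j_0,n)$ the right side is bounded in absolute value by $2^{-j_0}+c\,\Gamma(j_0)+o(1)$, uniformly in $h$. By C2 and Lemma 3, for every $\epsilon>0$,
$$
\lim_{j_0\to\infty}\limsup_{n\to\infty}\Pr\Bigl(\sup_h|X_n(h)-G_n(\pi_{j_0}h)|>\epsilon\Bigr)=0. \tag{A.4}
$$

For fixed $h$, the variable $G_n(\pi_{j_0}h)-G_n(h)$ is asymptotically normal with standard deviation $\sigma(f_h-f_{\pi_{j_0}h})\le\Gamma(j_0)$. Together with (A.4), this shows that $X_n(h)-G_n(h)\to0$ in probability. Hence the finite-dimensional laws of $X_n$ converge to those of $\mathbb G$.

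Finally, (A.4) controls the oscillation of $X_n$ on the finitely many sets where $\pi_{j_0}$ is constant. Theorems 1.5.4 and 1.5.6 of van der Vaart and Wellner (1996) now give weak convergence to a tight version of $\mathbb G$.

*Proof of Part 2.* Necessity of tightness is contained in Part 1. For sufficiency, let $d(h,h')=\sigma(f_h-f_{h'})$. We use the majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) in the following form. Every nonempty $S\subset\mathcal H$ has subsets $S_j$, $j\ge0$, with at most $2^{2^j}$ points, such that
$$
\sup_{h\in S}\sum_{j\ge0}2^{j/2}d(h,S_j)\le c\,E\sup_{h,h'\in S}|\mathbb G(h)-\mathbb G(h')|,
$$
where $c$ is universal.

Since $\mathbb G$ is tight, $(\mathcal H,d)$ is totally bounded, the paths are uniformly $d$-continuous, and $E\sup_h|\mathbb G(h)|<\infty$. So for each $s\ge1$ there is a finite partition of $\mathcal H$ such that the expectation above is at most $2^{-s}$ on each cell $S$.

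Let $s(j)$ be the largest $s$ for which the first $s$ partitions have at most $2^{2^{j-1}}$ cells in total. Let $\mathcal H_j$ be the union of the sets $S_{j-1}$ over these cells. (If $j=0$ or there is no such $s$, let $\mathcal H_j$ be a single point.) Then $\mathcal H_j$ has at most $2^{2^j}$ points. If $\pi'_jh$ is a point of $\mathcal H_j$ nearest to $h$, then
$$
\sup_h\sum_{j\ge j_0}2^{j/2}d(h,\pi_j'h)\le c\,2^{-s(j_0)}\to0\qquad\text{as } j_0\to\infty.
$$

We refine these maps so that they also resolve $B$, which is bounded by C1. For $j\ge1$, cut a fixed bounded interval containing the range of $B$ into $2^{2^{j-1}}$ equal parts. Classify each $h$ by the value of $\pi'_{j-1}h$ and by the part containing $B(h)$. There are at most $2^{2^j}$ classes. In each class, choose a point whose distance to the common value of $\pi'_{j-1}$ is within $2^{-j}$ of the infimum over the class, and let $\pi_j$ map the class to that point. Let $\pi_0$ be constant. Then
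$$
d(h,\pi_jh)\le2d(h,\pi'_{j-1}h)+2^{-j},\qquad|B(h)-B(\pi_jh)|\le c\,2^{-2^{j-1}}.
$$
The first inequality gives C2. The second gives C3 when $2^J$ is of order $\log^2n$. ∎

### Proof of Theorem 3

*Proof of Part 1.* Since $\omega$ is monotone, for any $a>0$ condition (2.3) is equivalent to
$$
\sum_j2^{j/2}\omega\bigl(e^{-a2^j}\bigr)<\infty. \tag{A.5}
$$
Hence $\sum_j2^{j/2}\omega(\delta_j)<\infty$, and both families satisfy C2. They satisfy C3 by D1 and D2, because $2^J$ is of order $\log^2n$ and $\delta_J$ tends to $0$ faster than any power of $1/n$.

By Theorem 2, $n^{1/2}(\tilde A_n-A)$ and $n^{1/2}(\tilde B_n-B)$ are asymptotically tight. At each $h$ they differ by $o_p(1)$ from the corresponding rescaled ordinary averages, so they converge jointly to a tight Gaussian limit. A tight Gaussian process has paths that are continuous for its canonical metric (van der Vaart and Wellner, 1996, Example 1.5.10). By D3, the paths are continuous on $\mathcal H$.

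Finally, $\inf_hB(h)>0$, the function $I_g$ is bounded, and with probability tending to one
$$
\tilde I_g-I_g=\bigl\{(\tilde A_n-A)-I_g(\tilde B_n-B)\bigr\}/\tilde B_n .
$$
Slutsky's lemma gives the convergence and the covariance.

*Proof of Part 2.* We argue for $\{f_h\}$; the argument for $\{gf_h\}$ is the same. Under the hypotheses of Doss and Park, the run splits into iid tours with lengths $N_1,N_2,\ldots$. As they show, $N_1$ and the sum $S_1^{(h)}$ of $f_h$ over the first tour are square integrable, and $B(h)=ES_1^{(h)}/EN_1$. By assumption, $\sup_h\|\nabla_hS_1^{(h)}\|$ is square integrable, so $B$ is Lipschitz.

Let $Z_r(f)$ be the sum of $f-Pf$ over tour $r$. Then
$$
|Z_r(f_h-f_{h'})|\le\Lambda_r\|h-h'\|
$$
for iid square-integrable variables $\Lambda_r$. The regenerative CLT gives $f_h\in\mathcal C$ and $\sigma^2(f_h-f_{h'})=EZ_1(f_h-f_{h'})^2/EN_1$. Thus D1–D3 hold with a linear $\omega$.

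We now show that the safeguard is idle. Put $\epsilon_j=\delta_j+\delta_{j-1}$, so that $\sigma(f)\le c\epsilon_j$ for $f\in\mathcal L_j$. If $j_0$ and $n$ are large, then on $E(j_0,n)$,
$$
n^{1/2}|T_j(f)-Pf|\le c\,(2^{j/2}\epsilon_j+n^{-1/8})\le2^{-j-1}\qquad(j_0<j\le J,\ f\in\mathcal L_j). \tag{A.6}
$$

We need the same bound for $P_nf$. Let $W_r$ be the sum of $\sup_h|f_h(\theta_i)-B(h)|$ over tour $r$. It is almost surely finite, by continuity in $h$. Let $W$ be its value for the tour containing time $n$. Summing over the possible starting times of that tour gives
$$
\Pr(W>x)\le\sum_{i=1}^n\Pr(N_1>n-i,\ W_1>x)\le E\bigl[N_11\{W_1>x\}\bigr],
$$
so $W=O_p(1)$. For $f\in\mathcal L_j$,
$$
n|P_nf-Pf|\le\max_{R\le n}\Bigl|\sum_{r\le R}Z_r(f)\Bigr|+2W .
$$
With probability tending to one, $2W\le2^{-J-2}n^{1/2}$. Symmetrization and the sub-Gaussian maximal inequality give
$$
E\max_{f\in\mathcal L_j}\Bigl|\sum_{r\le n}Z_r(f)\Bigr|\le c\,2^{j/2}\epsilon_jn^{1/2}.
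$$
By Doob's submartingale inequality,
$$
\Pr\Bigl(\max_{R\le n}\max_{f\in\mathcal L_j}\Bigl|\sum_{r\le R}Z_r(f)\Bigr|>2^{-j-2}n^{1/2}\Bigr)\le c\,2^{3j/2}\epsilon_j ,
$$
and the right side is summable in $j$.

Thus $n^{1/2}|P_nf-Pf|\le2^{-j-1}$ for all the pairs $(j,f)$ in (A.6), outside an event whose limiting probability tends to $0$ as $j_0\to\infty$. When this bound and (A.6) both hold, $\tilde P_j(f)=P_nf$. Lemma 2 covers the levels $j\le j_0$. Hence, with probability tending to one, $\tilde B_n(h)=B_n(\pi_Jh)$ for all $h$. Finally,
$$
\sup_h|B_n(h)-B_n(\pi_Jh)|\le\delta_J\Bigl(c+n^{-1}\sum_{r\le n}\Lambda_r\Bigr)+2W/n=o_p(n^{-1/2}).
$$
Taking ratios gives the two assertions about $\tilde I_g$. ∎

### Proof of Theorem 4

Let $F$ be the distribution function of $\sup_h|\mathbb I_g(h)|$. By Tsirel'son (1975), $F$ is continuous except possibly at the left end of its support. For a tight mean $0$ Gaussian process that endpoint is $0$, and $F(0)=0$ because $\mathbb I_g\not\equiv0$. So $F$ is continuous.

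Let $\bar{\mathcal I}_s=L^{1/2}\sup_h|\tilde I_g^{(s)}(h)-I_g(h)|$. For the stationary copy these variables are identically distributed, and by Theorem 3 their law converges to $F$. If $|s-s'|\ge2$, the indicators of $\{\bar{\mathcal I}_s\le x\}$ and $\{\bar{\mathcal I}_{s'}\le x\}$ have covariance at most $\beta(L)$. The empirical distribution function of the $\bar{\mathcal I}_s$ therefore has variance at most $3/Q+\beta(L)$ at each point, and converges to $F$ in probability. This remains true for the given chain, since with probability tending to one only the first segment is affected.

Next,
$$
\max_s|\mathcal I_s-\bar{\mathcal I}_s|\le L^{1/2}\sup_h|\tilde I_g(h)-I_g(h)|=O_p(Q^{-1/2}).
$$
So the empirical distribution function of the $\mathcal I_s$ also converges to $F$ in probability, and the convergence is uniform because $F$ is continuous. Hence $F(\hat c)\to1-\alpha$ in probability.

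Let $X=n^{1/2}\sup_h|\tilde I_g(h)-I_g(h)|$. Then $F(X)$ is asymptotically uniform on $(0,1)$, and
$$
\{F(X)<F(\hat c)\}\subset\{X\le\hat c\}\subset\{F(X)\le F(\hat c)\}.
$$
This gives the result. The proof for $B$ is the same. ∎

### Proof of Theorem 5

*The model.* Put $v_j=2^{2^j}$ for $j\ge1$. Let $\bar\omega$ interpolate $\omega$ linearly between the points $1/v_j$, and be constant to the right of $1/v_1$. By concavity, $\bar\omega\le\omega$, and
$$
\bar\omega(\delta)=\sum_ja_j\min(1,v_j\delta),
$$
where $a_jv_j\ge0$ is the drop in the slope of $\bar\omega$ at $1/v_j$. It follows that
$$
\sum_l2^{l/2}\omega(1/v_l)=\sum_ja_j\sum_l2^{l/2}\min(1,v_j/v_l)\le c\sum_j2^{j/2}a_j .
$$
By (A.5) the left side is infinite, so $\sum_j2^{j/2}a_j=\infty$. Multiply all the $a_j$ by a small positive constant, so that $\sum_ja_j\le1/2$ and $2\sum_ja_j\min(1,v_j\delta)\le\omega(\delta)$.

Cut $[0,1]$ into $v_j$ equal intervals, and let $\chi_{js}$ be the symmetric tent function of height $1$ on the $s$th interval. Let $\theta=(\varepsilon_{js})$ be an array of signs, let $\nu_0$ make these independent and symmetric, and take $h_1=0$. Define $\nu_h$ by its density
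$$
f_h(\theta)=1+\sum_ja_j\sum_s\varepsilon_{js}\chi_{js}(h)
$$
with respect to $\nu_0$. The inner sum is bounded by $1$ and has Lipschitz constant $2v_j$, which gives the stated bounds on $f_h$.

For an array $\mu$ with $|\mu_{js}|\le v_j^{-2}$, take the likelihood $\prod_{j,s}(1+\mu_{js}\varepsilon_{js})$. Under the posterior $P$, the signs are independent with means $\mu_{js}$. Hence $B=1+\sum_ja_j\sum_s\mu_{js}\chi_{js}$, which is Lipschitz. This proves Part 1.

*A Gaussian process.* Let $G_l=\sum_{j\le l}a_j\sum_s\zeta_{js}\chi_{js}$, where the $\zeta_{js}$ are independent standard normal variables. We claim that $\sup_hG_l(h)\to\infty$ almost surely.

Start with any interval of level $1$. Given the interval selected at level $j-1$, consider the $v_{j-1}/2$ intervals of level $j$ in its middle half, and select the one with the largest $\zeta_{js}$. By the Borel–Cantelli lemma, the selected value exceeds $2^{j/2}/2$ for all large $j$. At the midpoint of the interval selected at level $l$, the selected tents of levels up to $l$ are all at least $1/2$, and the other tents of those levels vanish. The claim follows from $\sum_j2^{j/2}a_j=\infty$.

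*The lower bound.* Let the $\mu_{js}$ be independent and uniform on their ranges. Let $R_n$ be the supremum of $n^{1/2}|\check B_n(h)-B(h)|$ over dyadic rationals $h$. Fix $l$, and condition on the draws and on the $\mu_{js}$ with $j>l$. Then $n^{1/2}(B-\check B_n)$ equals a known function plus
$$
\sum_{j\le l}a_j\sum_sn^{1/2}(\mu_{js}-\bar\varepsilon_{js})\chi_{js},
$$
where $\bar\varepsilon_{js}$ is the sample mean of $\varepsilon_{js}$.

There are finitely many coefficients $n^{1/2}(\mu_{js}-\bar\varepsilon_{js})$ in this sum. By the Bernstein–von Mises theorem for Bernoulli trials, their conditional law approaches, in total variation, that of independent mean $0$ normal variables with variances $1-\mu_{js}^2\ge1/4$. We apply Anderson's inequality on the finite set of knots of $G_l$, first to remove the known function and then to reduce the variances to $1/4$. This gives, for every $x>0$,
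$$
\limsup_{n\to\infty}\Pr(R_n\le x)\le\Pr\Bigl(\sup_h|G_l(h)|\le2x\Bigr).
$$
Letting $l\to\infty$, we see that $\Pr(R_n\le x)\to0$ for every $x$. If $R_n$ were bounded in probability for each fixed $\mu$, Fatou's lemma would give $\liminf_n\Pr(R_n\le x)>0$ for large $x$. This contradiction proves Part 2. ∎
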